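# Time-adaptive HénonNets for arbitrary Hamiltonian systems: universality with one neuron per layer, and in mean square with two layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned integrator that takes the step size as an input can be trained on irregularly sampled data. The T-HénonNets of Janik and Benner are symplectic networks of this kind. They are known to approximate flows of separable Hamiltonian systems, with a depth that grows with the accuracy, and a first-order obstruction has been taken to exclude all other systems. We show that the unchanged architecture is universal for all Hamiltonian systems. For approximation in $C^r$, separability is needed only at the initial time. Without it, the flow and its spatial derivatives are still approximated uniformly in the step size, and we compute the remaining $C^1$ distance exactly. One neuron per layer suffices for these results. In $L^s$ with $s<\infty$, two layers suffice for every Hamiltonian, dimension, time horizon and accuracy. One layer does not, already for one degree of freedom.

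## 1 Introduction

Symplectic integrators reproduce the long-time behavior of Hamiltonian systems far better than general-purpose schemes [5]. This has led to neural networks that are symplectic for all values of their weights, such as SympNets [9] and HénonNets [3]. Their universality at a fixed step size goes back to Turaev [15]. Berger and Turaev [1] gave a Lie-algebraic proof, which also covers families of maps if the shears may depend freely on the parameter.

Janik and Benner studied time-adaptive versions of SympNets [8] and introduced T-HénonNets [7]. In both, every nonlinearity is multiplied by the step size $h$. The main theorem of [7] says that T-HénonNets approximate the flow of $H(p,q)=K(p)+V(q)$ in $C^r$ on compact sets. Its proof uses a number of layers of order $1/\epsilon$ for accuracy $\epsilon$, with unrestricted width. The same paper shows that the $h$-derivative of a T-HénonNet at $h=0$ is always a separable vector field, and asks how to modify the architecture for non-separable systems. He [6] recently observed this obstruction in further experiments.

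The available time-dependent networks for non-separable systems use richer layers. Tapley [14] shears along other Lagrangian planes, and He [6] uses flows of nonlinear integrals. SympFlow [4] and CoSynFlow [16] feed the time into the potentials and are universal in the uniform norm. Measure-preserving networks for a single map are treated in $L^s$ in [17]. None of these universality theorems bounds the depth independently of the accuracy.

This work shows that T-HénonNets need no modification.

- **Sharp hypothesis.** The conclusion of the main theorem of [7] holds for every time-dependent Hamiltonian that is separable at time $0$ near the initial states. On convex bodies we obtain a necessary and sufficient condition (Theorem 2).
- **All Hamiltonians.** Every Hamiltonian flow is approximated together with its spatial derivatives, uniformly for $h\in[0,T]$, and with all derivatives up to order $r$ away from $h=0$ (Theorems 3 and 4). Theorems 2 to 4 need only one neuron per layer.
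- **Minimal depth.** In $L^s$, which includes the mean-squared error used for training, two layers approximate every Hamiltonian flow (Theorem 5). The number two cannot be lowered (Theorem 6).

Several ideas are borrowed. Section 3.1 follows the Lie-algebraic strategy of [1], and produces powers of $h$ by brackets as in ensemble control [10]. Approximating volume-preserving maps by permutations of cubes is due to Lax [12]; see also [2]. Storing discretized data in one block of coordinates was used for coupling flows in [11]. The new difficulty in Theorem 5 is that no layer can read $h$, while the permutation has to change with $h$.

Sections 1.1 and 1.2 fix the setting, and Section 2 recalls the architectures. Section 3 contains the $C^r$ theory, the two-layer theorem and the limitations. Section 4 revisits the non-separable example of [7], and Section 5 lists open questions.

### 1.1 Notation

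We write $|\cdot|$ for the maximum norm, $\operatorname{vol}$ for Lebesgue measure, $e=(1,0,\dots,0)^T$ and $\mathbf 1=(1,\dots,1)^T$. The floor $\lfloor\cdot\rfloor$ acts componentwise. As in [7],
$$\|f\|_{C^r(Z)}=\sum_{|\alpha|\le r}\sup_Z|D^\alpha f|,$$
where $|\alpha|$ is the order of the multi-index. On $Z=[0,T]\times W$ this includes derivatives in $h$. Maps that depend on $h$ are composed at equal $h$.

The set $\Sigma_d(\sigma)$ consists of the functions $z\mapsto\sum_{i=1}^n a_i\sigma(w_i\cdot z+b_i)$ on $\mathbb R^d$. The number $n$ is the width.

### 1.2 Hamiltonian systems

For $x=(p,q)\in\mathbb R^{2d}$ let $X_H=(-\nabla_qH,\nabla_pH)$. We consider
$$\dot x=X_H(x,t),\qquad H\in C^{r+1},\quad r\ge1 .$$
Let $\Phi(h,x)$ be the solution at time $h$ that starts from $x$ at time $0$. Throughout, $W\subset\mathbb R^{2d}$ is compact and the solutions starting in $W$ exist on $[0,T]$. After a cutoff away from these solutions, we may assume that $H$ is defined everywhere and has compact support.

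We use three standard facts. The maps $\Phi(h,\cdot)$ are symplectic, so they preserve volume. Composition is continuous for $C^r$ convergence on compact sets. If Hamiltonians converge to $H$ in $C^{r+1}$ near the solutions starting in $W$, their flows converge in $C^r([0,T]\times W)$.

## 2 HénonNets

### 2.1 Time-adaptive HénonNets

**Definition 1** ([7]). For $V\in\Sigma_d(\sigma)$ and $\eta=(\eta^p,\eta^q)\in\mathbb R^{2d}$ let
$$\mathcal H_{V,\eta}(h,p,q)=\big(h\nabla V(p)-q+\eta^p,\;p+\eta^q\big).$$
A *layer* is the fourth iterate of $\mathcal H_{V,\eta}(h,\cdot)$. A *T-HénonNet* is a finite composition of layers, each with its own $V$ and $\eta$. Its width is the largest width of its potentials.

### 2.2 Non-autonomous time-adaptive HénonNets

**Definition 2** ([7]). A *NAT-HénonNet* $\psi(h,t,x)$ with $m$ layers is defined in the same way, with potentials $V(t,z)$ in $\Sigma_{d+1}(\sigma)$. The Hénon map with number $j=0,\dots,4m-1$ evaluates its potential at time $t+jh/(4m)$.

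### 2.3 Layers as shears

For a *force* $a:\mathbb R^d\to\mathbb R^d$, the *drift* is $(p,q)\mapsto(p,q+ha(p))$ and the *kick* is $(p,q)\mapsto(p+ha(q),q)$. Both are called *shears*. A *word* is an alternating composition of shears in which a drift acts first.

**Lemma 1.** *A layer is the word formed by the time-$h$ flows of*
$$-V(p),\quad -V(\eta^p-q),\quad -V(\eta^p-\eta^q-p),\quad -V(q-\eta^q),\tag{1}$$
*applied in this order.*

*Proof.* We have $\mathcal H_{V,\eta}=\mathcal R\circ S$, where $S$ is the time-$h$ flow of $-V(p)$ and $\mathcal R(p,q)=(\eta^p-q,p+\eta^q)$. The map $\mathcal R$ is symplectic and $\mathcal R^4=\mathrm{id}$. So the layer applies $\mathcal R^{-j}S\mathcal R^j$ for $j=0,1,2,3$. The $p$-components of the maps $\mathcal R^j$ are the four arguments in (1). ∎

In particular, every T-HénonNet satisfies
$$\partial_h\psi(0,\cdot)=X_{K(p)+V(q)}\quad\text{for some }K,V.\tag{2}$$
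This is the obstruction found in [7]. Following [7, 15], we will take $\eta=(2\mu,\mu)$ with $|\mu|$ large. The arguments in (1) are then $p$, $2\mu-q$, $\mu-p$ and $q-\mu$, which lie far apart for bounded $p,q$.

## 3 Theory of T-HénonNets

### 3.1 Approximation in $C^r$

We need a density theorem and a statement on compositions.

**Theorem 1** ([13, Theorem 4.1]). *If $\sigma\in C^k(\mathbb R)$ is not a polynomial, then $\Sigma_d(\sigma)$ is dense in $C^k(\mathbb R^d)$ for $C^k$ convergence on compact sets.*

In this subsection $\sigma\in C^{r+1}(\mathbb R)$ is not a polynomial. This smoothness makes the networks $C^r$, and the $r$-finite activations of [7] are never polynomials. The next lemma is a qualitative version of the composition theorem of [8].

**Lemma 2.** *Let $f(\theta,z)$ be a smooth vector field on $\mathbb R^N$ whose solutions from a compact set $Z$ exist for $\theta\in[0,1]$. Let $g_{\epsilon,\theta}=\mathrm{id}+\epsilon f(\theta,\cdot)+o(\epsilon)$ in $C^r$ on compact sets, uniformly in $\theta$. Then $g_{1/n,(n-1)/n}\circ\dots\circ g_{1/n,0}$ converges in $C^r(Z)$ to the time-one map of $f$.*

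*Proof.* By the chain rule, the $r$-jet of $g\circ u$ at a point is a function $g^{[r]}$ of the $r$-jet of $u$. This function is linear in $g$, involves derivatives of $g$ up to order $r$, and is the identity for $g=\mathrm{id}$. Hence $g^{[r]}_{\epsilon,\theta}=\mathrm{id}+\epsilon f(\theta,\cdot)^{[r]}+o(\epsilon)$ locally uniformly on the jet space.

The jets of the exact flow solve the ODE with the smooth right-hand side $f^{[r]}$ and stay in a compact set. On a neighborhood of this set the errors satisfy $E_{i+1}\le(1+L/n)E_i+o(1/n)$ with $E_0=0$. Thus $\max_{i\le n}E_i\to0$. ∎

**Theorem 2** (Approximation in $C^r$).

*(a) Suppose that $H(p,q,0)=K(p)+V(q)$ on an open set $U\supset W$, with $K,V\in C^{r+1}(\mathbb R^d)$. Then $\Phi$ is a limit in $C^r([0,T]\times W)$ of T-HénonNets of width one.*

*(b) Let $W$ be convex with non-empty interior. If $\partial_{p_i}\partial_{q_j}H(\cdot,0)=0$ on $W$ for all $i,j$, the same conclusion holds. Otherwise $\Phi$ is not a $C^1$ limit of T-HénonNets of any width.*

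*Proof.* Let $\mathcal G$ be the closure of the width-one networks for $C^r$ convergence on compact subsets of $\mathbb R\times\mathbb R^{2d}$. It contains the identity and is closed under composition. Let $\mathfrak g$ be the set of all $G(h,x)$ of class $C^{r+1}$ for which there are $g_\epsilon\in\mathcal G$, $\epsilon\in\mathbb R$, with
$$g_\epsilon=\mathrm{id}+\epsilon X_G+o(\epsilon)\qquad(\epsilon\to0)$$
in this topology. Rescaling $\epsilon$ and composing show that $\mathfrak g$ is a vector space. A diagonal argument shows that it is closed under $C^{r+1}$ convergence on compact sets.

*Step 1: separable functions.* Apply Lemma 1 to the potential $-\epsilon V_0$, where $V_0$ is a single neuron. This gives
$$h\,[V_0(p)+V_0(2\mu-q)+V_0(\mu-p)+V_0(q-\mu)]\in\mathfrak g .$$
By linearity and Theorem 1, the same holds for every smooth $V_0$. Let $K,V$ be smooth with compact support, take $V_0=K$ or $V_0=V(\cdot+\mu)$, and let $|\mu|\to\infty$. Three of the four terms eventually vanish on each compact set. Hence $hK(p)$ and $hV(q)$ belong to $\mathfrak g$. By closedness this extends to all smooth $K,V$.

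*Step 2: brackets.* Let $K$ be a polynomial and $c\in\mathbb R$. By Step 1 and Lemma 2, with $h$ as a constant extra coordinate, the drift $\phi_c$ with force $c\nabla K$ belongs to $\mathcal G$. Let $G\in\mathfrak g$ be a polynomial. Since $\phi_c$ is smooth and symplectic,
$$\phi_{-c}\circ g_\epsilon\circ\phi_c=\mathrm{id}+\epsilon X_{G\circ\phi_c}+o(\epsilon).$$
So $G(h,p,q+ch\nabla K(p))\in\mathfrak g$. Difference quotients at $c=0$ yield
$$h\,\nabla K(p)\cdot\nabla_qG\in\mathfrak g.\tag{3}$$

*Step 3: all higher powers of $h$.* Let $\Box=\sum_i\partial_{p_i}\partial_{q_i}$. For $G=hV(q)$, (3) reads $h^2\,\Box(KV)\in\mathfrak g$, and the products $K(p)V(q)$ span all polynomials. The operator $\Box$ is surjective on polynomials. Indeed, on homogeneous polynomials with the inner product $\langle x^\alpha,x^\beta\rangle=\alpha!\,\delta_{\alpha\beta}$, it is the adjoint of the injective multiplication by $p\cdot q$.

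Thus $h^2P(x)\in\mathfrak g$ for every polynomial $P$. Using (3) with $K=p_1$, we obtain $h^jP(x)\in\mathfrak g$ for all $j\ge2$ by induction.

*Step 4: polynomial Hamiltonians.* Let $H=\sum_jt^jH_j(x)$ be a polynomial with $H_0$ separable, whose solutions from $W$ exist on $[0,T]$. Then $\theta\mapsto\Phi(\theta h,x)$ solves the system with Hamiltonian $\sum_j\theta^jh^{j+1}H_j$. Every $h^{j+1}H_j$ lies in $\mathfrak g$, with associated maps $g^{(j)}_\epsilon$. Apply Lemma 2 on $Z=[0,T]\times W$, taking for $g_{\epsilon,\theta}$ the composition of the maps $g^{(j)}_{\epsilon\theta^j}$. This proves (a) for such $H$.

*Step 5: general Hamiltonians.* Choose a smooth cutoff $\chi(x,t)$ that equals $1$ near $\{(\Phi(t,x),t):t\in[0,T],x\in W\}$ and vanishes on $(\mathbb R^{2d}\setminus U)\times\{0\}$. Then $E=\chi\,(H-K-V)$ satisfies $E(\cdot,0)=0$. Approximate $K,V,E$ in $C^{r+1}$ on large cubes by polynomials $K_n,V_n,E_n$. The Hamiltonians $K_n+V_n+E_n-E_n(\cdot,0)$ converge to $H$ near the relevant solutions, so their flows converge to $\Phi$. Step 4 applies to them, which proves (a).

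For (b), suppose that the mixed derivatives vanish on $W$, and fix an interior point $x_0$. For $0<c<1$ let $H_c(x,t)=H(x_0+c(x-x_0),t)$. At $t=0$ its mixed derivatives vanish on an open convex neighborhood of $W$. There $\nabla_pH_c$ depends only on $p$ and is curl-free, and likewise for $q$. So $H_c(\cdot,0)$ is separable near $W$. Apply (a) and let $c\to1$.

Conversely, if $\Phi$ is a $C^1$ limit, then (2) shows that $\nabla_pH(p,q,0)$ does not depend on $q$ on $W$. The mixed derivatives therefore vanish in the interior of $W$, and by continuity on $W$. ∎

For a general Hamiltonian, we measure the failure of separability by
$$\varrho=\inf_{K,V\in C_c^\infty(\mathbb R^d)}\ \sup_{(p,q)\in W}\big|\nabla\big(H(p,q,0)-K(p)-V(q)\big)\big| .$$

**Theorem 3** (Arbitrary Hamiltonians). *For every $H\in C^{r+1}$ there are T-HénonNets $\psi_n$ of width one such that*

1. $\sup_{h\in[0,T]}\|\psi_n(h,\cdot)-\Phi(h,\cdot)\|_{C^r(W)}\to0$,
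2. $\|\psi_n-\Phi\|_{C^r([\tau,T]\times W)}\to0$ *for every* $\tau\in(0,T)$,
3. $\|\psi_n-\Phi\|_{C^1([0,T]\times W)}\to\varrho$.

*Every T-HénonNet $\psi$ satisfies $\|\psi-\Phi\|_{C^1([0,T]\times W)}\ge\varrho$.*

*Proof.* The last claim follows from (2).

Fix $S=K(p)+V(q)$ with $K,V\in C_c^\infty$. Let $\chi:\mathbb R\to[0,1]$ be smooth with $\chi(0)=1$ and support in $[-1,1]$. Put
$$H_\rho=H+\chi(t/\rho)\,(S-H).$$
Since $H_\rho(\cdot,0)=S$, Theorem 2(a) applies to its flow $\Phi_\rho$.

The spatial derivatives of $H_\rho$ up to order $r+1$ are bounded uniformly in $\rho$. By the variational equations, both $\Phi_\rho(h,\cdot)$ and $\Phi(h,\cdot)$ equal $\mathrm{id}+O(\rho)$ in $C^r$ for $h\le\rho$. For $h\ge\rho$ we have
$$\Phi_\rho(h,\cdot)=\Phi(h,\cdot)\circ\Theta_\rho,\qquad \Theta_\rho=\Phi(\rho,\cdot)^{-1}\circ\Phi_\rho(\rho,\cdot),$$
and $\Theta_\rho\to\mathrm{id}$ in $C^r$. Hence $\Phi_\rho$ has properties 1 and 2 as $\rho\to0$. The two differential equations also give
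$$\partial_h(\Phi_\rho-\Phi)(h,x)=\chi(h/\rho)\,X_{S-H(\cdot,0)}(x)+o(1)$$
uniformly on $[0,T]\times W$.

Now take a minimizing sequence $S_n$ for $\varrho$, sufficiently small $\rho_n$, and networks $\psi_n$ within $1/n$ of the corresponding flows in $C^r([0,T]\times W)$. ∎

**Theorem 4** (NAT-HénonNets). *Let $H\in C^{r+1}$ and let $I$ be a compact interval. Suppose that the solution $\Phi(h,t,x)$ at time $t+h$, started from $x$ at time $t$, exists on $[0,T]\times I\times W$. Then there are NAT-HénonNets of width one that converge to $\Phi$ in $C^r(I\times W)$ uniformly in $h\in[0,T]$, and in $C^r([\tau,T]\times I\times W)$ for every $\tau\in(0,T)$.*

*Proof.* First consider frozen networks, in which all potentials are evaluated at time $t$. Treat $t$ as another constant coordinate in the two proofs above. Step 1 gives $hK(p,t),\,hV(q,t)\in\mathfrak g$. Starting Step 3 from $ht^lV(q)$ gives $h^jP(x,t)\in\mathfrak g$ for $j\ge2$ and all polynomials $P$. Steps 4 and 5 and the cutoff with $S=0$ then apply to $H(x,t+t')$, with $t'$ as the time variable. So frozen networks have both convergence properties.

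Given a frozen network with $m_0$ layers, append $m-m_0$ layers with zero potential, which are identity maps. In the resulting NAT-HénonNet, the nonzero potentials are evaluated at the times $t+jh/(4m)$ with $j<4m_0$. As $m\to\infty$, it converges to the frozen network in $C^r$ on compact sets. ∎

### 3.2 Approximation with two layers

In this subsection $\sigma\in C^1(\mathbb R)$ is not a polynomial and $1\le s<\infty$. The target is any continuous map $F:[0,T]\times U\to\mathbb R^{2d}$, with $U\supset W$ open, such that each $F(h,\cdot)$ is a volume-preserving homeomorphism onto an open set. Every Hamiltonian flow is of this kind. Enlarging $W$, we assume that it is a finite union of closed cubes of one grid.

The proof rests on four lemmas. The first allows discontinuous forces. Call a locally bounded Borel force *admissible* if, outside a closed null set, it is continuous and equal to the gradient of a locally Lipschitz function on $\mathbb R^d$. For example, a force is admissible if its $i$-th component is a step function of $z_i$ for each $i$. Admissible forces prescribed on finitely many disjoint compact sets can be joined into one, by multiplying their potentials with cutoffs.

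**Lemma 3.** *A word of $4m$ shears with admissible forces is a limit in $L^s([0,T]\times W)$ of T-HénonNets with $m$ layers.*

*Proof.* Mollify the forces. The results $a_n$ are smooth gradients, locally bounded uniformly in $n$. They satisfy $a_n(z_n)\to a(z)$ whenever $z_n\to z$ and $a$ is continuous at $z$.

For fixed $h$, each shear is a volume-preserving bijection. So for almost every input, the word evaluates all forces at points of continuity. The mollified words thus converge almost everywhere and boundedly, hence in $L^s$.

It remains to treat smooth potentials, which we may cut off outside the region visited. For four consecutive forces $\nabla U_1,\dots,\nabla U_4$ put
$$V(z)=-U_1(z)+U_2(2\mu-z)-U_3(\mu-z)+U_4(z+\mu),\qquad\eta=(2\mu,\mu).$$
For large $|\mu|$, Lemma 1 shows that this layer equals the four shears on the region visited. Finally, approximate $V$ in $C^1$ by Theorem 1. ∎

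The second lemma replaces $F$ by a matching of tiles. The target tiles are slightly larger, which leaves room for errors.

**Lemma 4.** *There are $R\ge2$ and $C$ such that $B=[-R,R]^{2d}$ contains $F([0,T]\times W)$ and the $2$-neighborhood of $W$, and the following holds for every $\epsilon\in(0,1)$ and all sufficiently small $\delta\le1/4$.*

*Put $\delta'=(1+\epsilon)\delta$. Let $\mathcal S,\mathcal S'$ be any partitions of $\mathbb R^{2d}$ into tiles of diameter at most $4\delta$, with volumes $\delta^{2d}$ and $\delta'^{2d}$ respectively, and let $t\in[0,T]$. Then there is an injection $\pi$ from the tiles of $\mathcal S$ within distance $1$ of $W$ to the tiles of $\mathcal S'$ contained in $B$, such that the tiles $S\subset W$ with*
$$|F(t,x)-x'|\le\epsilon\quad\text{for all }x\in S,\ x'\in\pi(S)\tag{4}$$
*cover $W$ up to volume $C\epsilon$.*

*Proof.* Choose $R$ so that the inclusions hold and $(2R-2)^{2d}$ is at least $4^d$ times the volume of the $2$-neighborhood of $W$. Then there are at least as many available target tiles as source tiles.

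By uniform continuity, it suffices to obtain (4) with $\epsilon/2$ for finitely many $t$. For such a $t$, split $W$, up to a null set, into finitely many open cubes $O$ with $\operatorname{diam}F(t,O)\le\epsilon/2$. The sets $F(t,O)$ are open and disjoint, and have the same volumes as the cubes.

As $\delta\to0$, the tiles inside a bounded open set exhaust its volume, uniformly over the partitions. Pair as many tiles in $O$ as possible with tiles in $F(t,O)$. The paired source tiles have total volume at least $(1+\epsilon)^{-2d}\operatorname{vol}(O)-o(1)$. Send all other source tiles to distinct unused tiles in $B$. ∎

The third lemma provides a clock. After a fast translation by $h\Lambda e$, a single shear can write both a rounded value of $h$ and the untranslated coordinate into the other half of the state.

**Lemma 5.** *Let $\tau,\Delta,Y>0$. Let $\vartheta$ be a step function that vanishes on $(-\infty,\tau)$ and satisfies $|\vartheta(\omega)-\omega|\le\Delta$ wherever it is nonzero. For $\Lambda\ge1$ there is an admissible force $k_\vartheta$, vanishing on $\{z_1\le\Lambda\tau/2\}$, such that for $h\in[0,T]$, $|y|\le Y$ and $\omega=h+y_1/\Lambda$,*
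$$|h\,k_\vartheta(y+h\Lambda e)+\Lambda\vartheta(\omega)e-y|\le C(\Delta+1/\Lambda)\qquad\text{if }\vartheta(\omega)\ne0,\tag{5}$$
$$|h\,k_\vartheta(y+h\Lambda e)|\le|y|+C/\Lambda\qquad\text{if }\vartheta(\omega)=0.\tag{6}$$
*Here $C$ depends only on $d,T,\tau,Y$.*

*Proof.* Choose a smooth $\beta$ with $\beta(\omega)=0$ for $\omega\le\tau/2$, $\beta(\omega)=1/\omega$ for $\omega\ge\tau$, and $0\le\omega\beta(\omega)\le1$. We read $\vartheta(\omega)/\omega$ as $0$ for $\omega<\tau$. Let $k_\vartheta$ be the gradient of
$$-\Lambda^2\int_\tau^{z_1/\Lambda}\frac{\vartheta(\omega)}{\omega}\,d\omega+\frac12\,\beta(z_1/\Lambda)\sum_{i\ge2}z_i^2 ,$$
with the given values of $\vartheta$ used at its jumps. Since $h=\omega-y_1/\Lambda$, the components of $hk_\vartheta(y+h\Lambda e)$ are
$$-\Lambda\vartheta(\omega)+\frac{\vartheta(\omega)}{\omega}\,y_1+O(1/\Lambda)\qquad\text{and}\qquad \omega\beta(\omega)\,y_i+O(1/\Lambda)\quad(i\ge2).$$
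Both estimates follow. ∎

The fourth lemma produces displacements that do not depend on $h$.

**Lemma 6.** *Let $v_\nu\ne0$ and $w_\nu$ be finitely many vectors in $\mathbb R^d$ such that the segments $[\tau/2,T]\,v_\nu$ are disjoint. For either sign there are smooth gradient forces $f_M$ with*
$$h f_M(z+hMv_\nu)=w_\nu\pm hMv_\nu+O(1/M)\qquad(M\to\infty),$$
*uniformly for $h\in[\tau/2,T]$ and bounded $z$. On any bounded set, $f_M$ vanishes for large $M$.*

*Proof.* Put $\ell_\nu(z)=(v_\nu\cdot z)/(v_\nu\cdot v_\nu)$. Choose smooth functions $Z,N$ that vanish near $0$ and, near the $\nu$-th segment, are given by
$$Z(z)=(w_\nu\cdot v_\nu)\log\ell_\nu(z)+\frac{w_\nu\cdot z}{\ell_\nu(z)},\qquad N(z)=v_\nu\cdot z .$$
Then $\nabla Z(hv_\nu)=w_\nu/h$. Take $f_M(z)=\nabla Z(z/M)\pm M\,\nabla N(z/M)$. ∎

**Theorem 5** (Two layers suffice). *Every such $F$, and in particular the flow of every $C^2$ Hamiltonian, is a limit in $L^s([0,T]\times W)$ of T-HénonNets with two layers.*

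*Proof.* By Lemma 3 it suffices to construct eight shears with admissible forces. Shears 1 to 3 give each pair of a time interval and a tile its own velocity. Shears 4 and 5 move the tiles, and shears 6 to 8 put them in place. Intermediate states will be very large, so we must also bound the output for those step sizes at which the matching is not carried out.

*Step 0: parameters.* We choose $\epsilon,\delta,\tau,\Delta,\gamma,1/\Lambda,1/M$ in this order, each sufficiently small in terms of the preceding ones. Take $R$ and $\delta'$ from Lemma 4, let $\Delta=(T-\tau)/n$ with $n\in\mathbb N$, and set
$$\lambda=5R/\tau,\qquad R_0=R+10R(R/\delta+1),\qquad Y=4R_0+T\lambda(R/\delta+1).$$
We write $v\approx w$ if $|v-w|\le C(\Delta+1/\Lambda)$ with $C$ depending only on $d,T,R,\delta,\tau$. The order of choices lets us assume that each such error below, and each term $O(1/M)$, is at most $\kappa=\epsilon\delta/10$. We also assume $2Y/\Lambda<\gamma<\min(\Delta/6,\tau/2)$.

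Put $t_{2i}=\tau+i\Delta$ and $t_{2i+1}=t_{2i}+2\gamma$ for $i\ge0$. The interval $[t_j,t_{j+1})$ is long for odd $j$ and short for even $j$. Define two step functions, both zero to the left of the listed intervals:
$$\vartheta=t_j\ \text{ on }[t_j,t_{j+1}),\qquad \vartheta'=t_{2i+1}\ \text{ on }[t_{2i}+\gamma,\,t_{2i+2}+\gamma).$$

For odd $j<2n$ consider the two partitions with tiles, indexed by $a,b\in\mathbb Z^d$,
$$S_{j,a,b}=\{(p,q):\lfloor p/\delta\rfloor=a,\ \lfloor(p+q+t_j\lambda a)/\delta\rfloor=b\},$$
$$S'_{j,a,b}=\{(P,Q):\lfloor Q/\delta'\rfloor=a,\ \lfloor(P+Q+t_j\lambda a)/\delta'\rfloor=b\}.$$
Let $\pi_j$ be the injection of Lemma 4 for $t=t_j$. Since $t_j\lambda\ge5R>4R+\delta'$, each partition has the following property:
$$\text{among the tiles contained in }B,\text{ the index }b\text{ determines }a.\tag{7}$$

*Step 1: shears 1 to 3.* Shear 1 has the force $\Lambda e+\lambda\lfloor p/\delta\rfloor$, and shear 2 has the force $k_\vartheta$. For an input $(h,x)\in[0,T]\times W$ with $x=(p,q)$, put
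$$a=\lfloor p/\delta\rfloor,\qquad y=q+h\lambda a,\qquad\omega=h+y_1/\Lambda .$$
Call the input *idle* if $\omega<\tau$. Idle inputs are treated in Step 4. Any other input has an *index* $j\le2n$, defined by $\omega\in[t_j,t_{j+1})$. It satisfies $h\ge\tau/2$ and $h\approx t_j$. By (5), its state after shear 2 is
$$(\xi-\Lambda t_je,\ y+h\Lambda e),\qquad\xi\approx p+y\approx p+q+t_j\lambda a,\qquad|\xi|\le Y .$$

If $j$ is even, give the input the *label* $\nu=j$. If $j$ is odd, give it the label $\nu=(j,b)$ with $b=\lfloor\xi/\delta\rfloor$. In the odd case
$$\tilde x:=(p,\ \xi-p-t_j\lambda a)\in S_{j,a,b}\qquad\text{and}\qquad\tilde x\approx x.\tag{8}$$
So $\pi_j$ is defined on this tile, and by (7) the label determines $a$.

Choose pairwise distinct powers $m_j$ and $m_{j,l}$ of $4T/\tau$, for $j\le2n$ and integers $|l|\le Y/\delta+1$. Set $v_\nu=m_j\mathbf 1$ for even $j$, and $v_\nu=(m_{j,b_1},\dots,m_{j,b_d})$ for odd $j$. The vectors of two different labels differ in some coordinate by a factor of at least $4T/\tau$. Hence the segments $[\tau/2,T]v_\nu$ are disjoint.

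On the cube of momenta $\xi-\Lambda t_je$ with $|\xi|\le Y$, let shear 3 have the force
$$-\Lambda e-\xi/t_j+Mv_\nu ,$$
where $v_\nu$ is computed from $j$ and $\xi$ as above. This force is admissible, because its $i$-th component depends only on $\xi_i$ and is piecewise affine. On $\{|p|\le4R_0\}$ let the force be $-\Lambda e$. All these cubes are disjoint for large $\Lambda$.

Since $y-(h/t_j)\xi\approx-p$, the state after shear 3 is $c_\nu+u+(0,hMv_\nu)$, where
$$c_\nu=\big(\delta(b+\tfrac12\mathbf 1)-\Lambda t_je,\ -\delta(a+\tfrac12\mathbf 1)\big),\quad|u|\le\delta/2+\kappa\qquad(j\text{ odd}),$$
$$c_\nu=(-\Lambda t_je,\ 0),\quad|u|\le Y\qquad(j\text{ even}).$$

*Step 2: shears 4 and 5.* For odd $j$ write $\pi_j(S_{j,a,b})=S'_{j,a',b'}$. Define
$$c'_\nu=\big(-\delta'(a'+\tfrac12\mathbf 1),\ \delta'(b'+\tfrac12\mathbf 1)-\Lambda t_je\big)\qquad(j\text{ odd}),$$
$$c'_\nu=\big(0,\ (4R_0+5Y(j+1))\,e\big)\qquad(j\text{ even}).$$
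Take the force of shear 4 from Lemma 6, with the plus sign and with $w_\nu$ the momentum part of $c'_\nu-c_\nu$. For shear 5 use the minus sign and the position part. The state becomes
$$c'_\nu+u'+(hMv_\nu,0),\qquad u'=u+O(1/M).$$
Here $|u'|\le(\delta+\delta')/4$ for odd $j$, and $|u'|\le2Y$ for even $j$.

Let $D_\nu$ be the closed cube with this radius around the position part of $c'_\nu$. For large $\Lambda$, the cubes $D_\nu$ are disjoint from each other and from $D_*=\{|q|\le4R_0\}$. For labels with the same odd $j$, this holds because $\pi_j$ is injective, so that the indices $b'$ are distinct by (7), and because $(\delta+\delta')/4<\delta'/2$.

*Step 3: shears 6 to 8.* Shear 7 has the force $-k_{\vartheta'}$. The two kicks are prescribed as follows.

| position $q$ in | force of shear 6 | force of shear 8 |
|---|---|---|
| $D_\nu$, $j$ odd | $-Mv_\nu+\Lambda e+(q+\Lambda t_je)/t_j$ | $0$ |
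| $D_\nu$, $j$ even | $-Mv_\nu$ | $0$ |
| $D_*$ | $\Lambda e$ | $-\Lambda e-\lambda\lfloor q/\delta'\rfloor$ |

Let $j$ be odd. Define $Q$, $\zeta$ and $P$ by
$$c'_\nu+u'=(-Q,\ \zeta-\Lambda t_je),\qquad\zeta=P+Q+t_j\lambda a' .$$
Then $(P,Q)\in S'_{j,a',b'}\subset B$, and $Q$ has distance at least $\epsilon\delta/4>\kappa$ from the jumps of $\lfloor\cdot/\delta'\rfloor$. After shear 6 the momentum is $y'+h\Lambda e$, where
$$y'=-Q+(h/t_j)\zeta\approx P+t_j\lambda a' .$$
The number $\omega'=h+y'_1/\Lambda$ satisfies $|\omega'-\omega|<\gamma$, so $\vartheta'(\omega')=t_j$. By (5), the position after shear 7 is $\approx\zeta-y'\approx Q$. Shear 8 therefore changes the momentum to $y'-h\lambda a'\approx P$. We have shown that
$$\text{the output lies within }\kappa\text{ of a point of }\pi_j(S_{j,a,b}).\tag{9}$$

Let $j$ be even. After shear 6 the state is $c'_\nu+u'$, and the forces of shears 7 and 8 vanish there. So the output is bounded independently of $\gamma,\Lambda,M$.

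*Step 4: idle inputs.* Here $h\le2\tau$, so $h\lambda\le10R$ and $|y|\le R_0$. By (6), the momentum $\bar p$ after shear 2 satisfies $|\bar p|\le2R_0$. Shear 3 gives the state $(\bar p,y)$, which shears 4 and 5 do not move. Shear 6 gives $(\bar p+h\Lambda e,y)$.

Since $h+\bar p_1/\Lambda<\tau+\gamma$, estimate (6) applies to shear 7, and the position stays in $D_*$. After shear 8 the momentum is at most $2R_0+10R(4R_0/\delta+1)$. So the output is bounded by a constant that depends only on $R$ and $\delta$, and not on $\tau$.

*Step 5: the error.* Let $\psi$ be the word just constructed. We split $\int_0^T\!\int_W|\psi-F|^s$ according to $h$.

For $h\le\tau-\gamma$ all inputs are idle. By Step 4 this part is at most $\epsilon$ if $\tau$ is small.

The times within $3\gamma$ of some $t_{2i}$ have measure at most $6\gamma(n+1)$. All outputs are bounded independently of $\gamma,\Lambda,M$. So this part is at most $\epsilon$ if $\gamma$ is small.

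For every other $h$, all $x\in W$ have the same odd index $j$, and $|\psi-F|\le2R+1$ by (9). Suppose that $x$ lies in a tile satisfying (4), at distance more than $\kappa$ from its boundary. By (8), this tile is $S_{j,a,b}$. Then (4), (9) and the uniform continuity of $F$ give $|\psi(h,x)-F(h,x)|\le3\epsilon$ for small $\Delta$. The remaining $x\in W$ have volume $O(\epsilon+\kappa/\delta)=O(\epsilon)$.

The whole integral is thus $O(\epsilon)$, with a constant that depends only on $d,s,T,W,R$. ∎

Every T-HénonNet is itself an allowed target $F$. So two-layer networks have the same closure in $L^s$ as networks of arbitrary depth.

### 3.3 Limitations

#### 3.3.1 A single layer

**Theorem 6** (One layer does not suffice). *Let $d=1$, $H=pq^2$, $T=1$ and $W=[1,2]\times[\frac14,\frac12]$. No sequence of one-layer T-HénonNets, with any widths and any $C^1$ activations, converges to $\Phi$ in measure on $[0,1]\times W$.*

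*Proof.* With $m=1-hq$, the flow is $(P,Q)=(pm^2,\,q/m)$. Its difference quotients $(P-p)/h$ and $(Q-q)/h$ are
$$f(h,P,Q)=-P(2Q+hQ^2),\qquad g(h,p,q)=q^2/m .$$
Put $\Omega=(\frac12,1)\times\operatorname{int}W$, $\hat\Phi(h,x)=(h,\Phi(h,x))$ and $\Omega'=\hat\Phi(\Omega)$.

*Step 1: an identity for every layer.* By Lemma 1, a layer has the form
$$q_1=q+hA(p),\quad p_1=p+hB(q_1),\quad Q=q_1+hC(p_1),\quad P=p_1+hD(Q)$$
with continuous $A,B,C,D$. The map $\Psi:z=(h,p,q)\mapsto y=(h,P,Q)$ is a volume-preserving homeomorphism. Its difference quotients are
$$f^*(y)=B(q_1)+D(Q),\qquad g^*(z)=A(p)+C(p_1).$$
Let $(\alpha_0,\alpha_1)$ and $(\beta_0,\beta_1)$ be the Euclidean unit vectors in the directions $(1,A(p))$ and $(1,D(Q))$. The flows
$$\mathcal A^vz=z+v(\alpha_0,0,-\alpha_1),\qquad\mathcal B^uy=y+u(\beta_0,\beta_1,0)$$
preserve volume. The first fixes $p$ and $q_1$, and the second fixes $Q$ and $p_1$.

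Let $z'=\mathcal A^vz$ and $y'=\Psi(z')$, and mark the quantities belonging to $z'$ with primes. Then $D(Q')=D(Q)+f^*(y')-f^*(y)$. If $C(p_1')\ne0$, put
$$w=(\beta_0,\beta_1,0),\qquad w'=\frac{\alpha_0g^*(z)-\alpha_1}{\alpha_0g^*(z')-\alpha_1}\,\Big(\beta_0,\ \beta_1+\beta_0\big(f^*(y')-f^*(y)\big),\ 0\Big).\tag{10}$$
The fraction equals $C(p_1)/C(p'_1)$, and $w'$ is parallel to the direction of $\mathcal B$ at $y'$. So the moves $y\to y+uw$ and $y'\to y'+uw'$ both change the common value of $q_1$ by $-u\beta_0C(p_1)$, while they fix $Q$ and $Q'$. Therefore
$$f^*(y'+uw')-f^*(y')=f^*(y+uw)-f^*(y).\tag{11}$$

*Step 2: passage to the limit.* Suppose that $\Psi_n\to\hat\Phi$ in measure. Choose $G_n\subset\Omega$ with $\operatorname{vol}(\Omega\setminus G_n)\to0$ and $\sup_{G_n}|\Psi_n-\hat\Phi|\to0$. Then $g_n^*-g\to0$ uniformly on $G_n$, and $f_n^*-f\to0$ uniformly on $\Psi_n(G_n)$. Since $\Psi_n$ preserves volume and $\partial\Omega'$ is a null set, the volume of $N_n=\Omega'\setminus\Psi_n(G_n)$ tends to $0$.

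Fubini's theorem and Markov's inequality give the following. For sets of volume $o(1)$ and volume-preserving flows, all points outside a set of volume $o(1)$ spend only time $o(1)$ in those sets during $[-1,1]$. Applying this twice, we obtain sets $G_n''\subset G_n'\subset G_n$ with $\operatorname{vol}(\Omega\setminus G''_n)\to0$ such that, uniformly,

- for $z\in G'_n$, the $\mathcal B_n$-orbit of $\Psi_n(z)$ spends time $o(1)$ in $N_n$;
- for $z\in G''_n$, the $\mathcal A_n$-orbit of $z$ spends time $o(1)$ in $\Omega\setminus G_n'$.

The points of $G_n$ with $|A_n(p)-g(z)|<c$ have volume $O(c)$, because $\partial_qg$ is bounded below. For large $n$, so do the points whose image under $\Psi_n$ satisfies $|D_n(Q)+PQ|<c$, because $Q$ is bounded below there. Fix a small $c>0$. Choose $z_n\in G''_n$ outside these two sets and inside a fixed compact subset of $\Omega$.

Along a subsequence, $z_n\to z\in\Omega$ and the two unit vectors converge to limits $\alpha,\beta$. With $y=\hat\Phi(z)=(h,P,Q)$ we have
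$$\alpha_0g(z)-\alpha_1\ne0,\qquad\beta_1+\beta_0PQ\ne0.\tag{12}$$

Let $u,v$ be small. Choose $v_n\to v$ with $z'_n=\mathcal A_n^{v_n}z_n\in G'_n$. By (12), the vectors $w'_n$ of (10) have a finite nonzero limit. We can thus choose $u_n\to u$ such that both $y_n+u_nw_n$ and $y'_n+u_nw'_n$ lie in $\Psi_n(G_n)$. In the limit, (10) and (11) hold with $f,g$ in place of $f^*,g^*$, and with $z'=z+v(\alpha_0,0,-\alpha_1)$ and $y'=\hat\Phi(z')$.

*Step 3: contradiction.* Differentiate the limit identity at $u=0$, and put $b=\beta_1-\beta_0f(y)$. There is a constant $c_0$ such that, for all small $v$,
$$\beta_0\,(\partial_hf+f\,\partial_Pf)(y')+b\,\partial_Pf(y')=c_0\big(\alpha_0g(z')-\alpha_1\big).$$
In input coordinates, $f=-pq(m+1)$, $\partial_hf=-pq^2$ and $\partial_Pf=-q(m+1)/m^2$. Multiplying by $m^2$, we find that along the line $v\mapsto z'$,
$$\beta_0\,pq^2(2m+1)-b\,q(m+1)=c_0(\alpha_0q^2m-\alpha_1m^2).$$
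Both sides are polynomials in $v$, so this holds for all real $v$. Note that $p\ne0$ is constant on the line.

If $\alpha_1\ne0$, the line contains a point with $q=0$ and $m=1$. Evaluating there gives $c_0=0$. Dividing by $q$ and evaluating again gives $b=0$, and once more gives $\beta_0=0$. Hence $\beta_1=0$, which is impossible for a unit vector.

If $\alpha_1=0$, then $q\ne0$ is constant and $m$ takes every real value. At $m=0$ we get $b=\beta_0pq$. Evaluated at $z$, this gives $\beta_1=\beta_0(pq+f(y))=-\beta_0PQ$, contrary to (12). ∎

#### 3.3.2 Size of the forces

Non-separability does have a cost. Write a T-HénonNet $\psi$ as a word with forces $a_i$, and let $L=\sum_i(\sup|a_i|+\operatorname{Lip}a_i)$. All intermediate states lie within $Lh$ of the input, so
$$|\psi(h,x)-x-h\,\partial_h\psi(0,x)|\le L^2h^2 .$$
The flow satisfies the same estimate with a constant $C\ge\varrho/T$ in place of $L^2$. By (2), the maximal error on $W$ at step size $h$ is at least $\varrho h-(L^2+C)h^2$. Maximizing over $h$ gives
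$$\|\psi-\Phi\|_{C^0([0,T]\times W)}\ge\frac{\varrho^2}{4(L^2+C)}.\tag{13}$$
For $\varrho>0$, uniform accuracy $\epsilon$ therefore requires $L$ to be at least of order $\epsilon^{-1/2}$.

## 4 The linear example

The experiments in [7] include the Hamiltonian
$$H(p,q)=\tfrac12p^2+0.4\,pq+\tfrac12q^2$$
on $W=[-\sqrt2,\sqrt2]\times[-\frac\pi2,\frac\pi2]$. A network with five layers, trained on step sizes in $[0.2,0.5]$, failed to reproduce its dynamics.

For this system, the best uniform approximation of $\partial_pH=p+0.4q$ by a function of $p$ has error $0.2\pi$. The corresponding error for $\partial_qH$ is the smaller number $0.4\sqrt2$. By Theorem 3, the $C^1([0,T]\times W)$ distance from the flow to the set of T-HénonNets is exactly $0.2\pi$.

On $[0.1,0.5]\times W$, which covers the training and test step sizes, the $C^r$ distance is zero for every $r$. By Theorem 5, the infimum of the expected squared error under the training distribution is zero already for two layers. So the observed failure does not come from a lack of universality. We have run no experiments, and we make no claim that gradient-based training finds the networks constructed here.

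## 5 Conclusions and outlook

The obstruction for T-HénonNets concerns only the $h$-derivative at $h=0$. Apart from it, networks with one neuron per layer approximate all Hamiltonian flows together with their derivatives. In $L^s$ with $s<\infty$, two is the least number of layers that is universal in every dimension.

Several questions remain open. Theorem 6 treats one degree of freedom, and we do not know whether a single layer can be universal in $L^s$ for $d\ge2$. Theorem 5 gives no bound on the depth in the uniform norm. Finally, its construction uses very large weights, and it would be useful to know how closely the lower bound (13) can be approached.
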